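# On the Minimax Regret of Every Convex Cost under Time-Varying Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how well the optima of a stochastic program can be tracked when the cost is given and the distribution of its random parameter changes over time. Only the drift $\Delta$ of the optimal points is restricted, and $\Delta$ is at least of constant order. For every convex Lipschitz cost, the minimax regret over $T$ slots, on the least favorable admissible set, is either zero or of exact order $\inf_\lambda\{T\rho(\lambda)+\lambda\Delta\}$. Here $\rho$ is an explicit modulus that compares noise with curvature along line segments. No logarithmic factor is lost, and the same order holds against adversarial samples. One algorithm attains the stochastic rate for all costs, and a second tuning of it has the best possible dependence on the dimension up to logarithms. Consequently, no nontrivial cost has regret of smaller order than $T^{1/3}\Delta^{2/3}$, and every exponent of $T$ between $1/3$ and $1/2$ occurs. Under a compactness condition, the classical rate $\sqrt{T\Delta}$ is optimal exactly for costs with two opposing linear pieces.**

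***Index Terms*— Stochastic optimization, time-varying distributions, dynamic regret, minimax rates, adaptive filtering**

## I. Introduction

Many tasks in estimation and learning amount to minimizing the expectation of a known cost $f(x,\theta)$ from samples of $\theta$. When the environment changes, so does the distribution of $\theta$, and the minimizer has to be tracked. Adaptive filtering is the standard example.

Cao, Zhang, and Poor [1] formulated this problem with a single restriction on the environment. The distributions may change arbitrarily, provided that the optimal points travel a total distance of at most $\Delta$. They showed that projected stochastic gradient descent has regret $\mathcal O(\sqrt{T\Delta})$. This rate is the same for all convex costs, whereas a designer works with one particular cost. Faster rates are known for some classes of costs. To our knowledge, however, no result gives the best regret for an arbitrary given cost or identifies the property of the cost that decides it.

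This paper provides such a result. We attach to each convex cost a modulus $\rho$, defined without reference to time, and prove upper and lower bounds of order $\inf_\lambda\{T\rho(\lambda)+\lambda\Delta\}$. The upper bound is achieved by a sample average approximation with a movement penalty and a random tilt. The lower bound uses two alternating distributions on a line. Thus, for every cost, piecewise stationary samples in one dimension are already as hard as adversarial samples, up to a factor that depends only on the dimension. For adversarial samples, we also characterize the regret on each prescribed admissible set, up to a further logarithmic factor.

### A. Related Work

The rate $\sqrt{T\Delta}$ goes back to online convex optimization (OCO) [2]. It is unimprovable over the class of all convex costs, with noisy gradients [3] and with adversarial losses [4]. Stochastic tracking has also been analyzed for Lipschitz or strongly convex objectives under other measures of variation [5]–[7].

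The rate $T^{1/3}\Delta^{2/3}$ was obtained, up to logarithms, for squared losses [8] and then for strongly convex and exp-concave losses [9]–[12]. Its sharp dimension factor $n^{1/3}$ for exp-concave losses was found in [13]. These are the closest results to ours. Each gives the worst case over a class defined by a sufficient condition. We treat each cost individually. For $\Delta$ at least of constant order, our bounds recover the factor $n^{1/3}$ as a special case, and they remove the logarithms in fixed dimension.

Several ideas are borrowed. Comparing variance with curvature is the theme of mixability and Bernstein conditions for static benchmarks [14], [15]. Our modulus differs in that the variance is divided by a distance. Describing a minimax rate by a hardest one-dimensional subproblem follows Donoho and Liu [16]. Our algorithm is a variant of the functional Steiner point of a work function from convex body chasing [17], [18]. It is also a perturbed-leader method, analyzed through a smoothed potential as in [19]. Splitting a sample cost into a linear part and a nonnegative part at the optimum appears in [20]. The step specific to this paper is to bound the Hessian of that potential through $\rho$.

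Section II presents the algorithm and the matching bounds. Section III derives their consequences for particular costs, and Section IV concludes.

## II. Online Stochastic Optimization with an Arbitrary Convex Cost

Norms are Euclidean, and $B(r)$ is the centered ball of radius $r$. The letters $c$ and $C$ denote positive universal constants. Numerical constants are not optimized.

### A. Problem Formulation

*Assumption 1:* The domain $\mathcal D\subset B(R)\subset\mathbb R^n$ is compact and convex. The admissible set $\mathcal X$ is a nonempty closed convex subset of $\mathcal D$.

*Assumption 2:* The cost $f(x,\theta)$ is convex and $G$-Lipschitz in $x\in\mathbb R^n$, and measurable in $\theta\in\Theta$.

Only the values of $f$ on $\mathcal D$ matter, since a convex Lipschitz function on $\mathcal D$ extends to $\mathbb R^n$. Assumption 2 is stronger than the second-moment condition of [1]. We write $f_\theta=f(\cdot,\theta)$.

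In slot $t$, an algorithm that knows $f$ and $\mathcal X$ selects $x_t\in\mathcal X$ and then observes $\theta_t\sim P_t$. The samples are independent. The distributions are unknown and arbitrary, subject to integrability of $f$. Let
$$F_t(x)=\mathbb E_{\theta\sim P_t}f(x,\theta),\qquad x_t^*\in\arg\min_{x\in\mathcal X}F_t(x).$$

**Example.** In adaptive filtering, $\theta=(a,o)$ consists of a regressor with $\|a\|\le1$ and a response with $|o|\le R$. The cost is $f(x,\theta)=\ell(o-a^\top x)$ on $\mathcal D=B(R)$. The choices $\ell(z)=z^2$, $z^4$ and $|z|$ are the criteria of the LMS, least-mean-fourth and sign-error filters.

### B. Algorithm and Performance Metric

For a continuous function $W$ on $\mathcal X$, let
$$W^*(\xi)=\max_{u\in\mathcal X}\{\xi^\top u-W(u)\}.$$
This function is convex and $R$-Lipschitz. For almost every $\xi$, the maximizer is unique and equals $\nabla W^*(\xi)$.

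**Algorithm 1** Tilted sample average approximation with a movement penalty

1. Fix a penalty $\Lambda$ and a law for the tilt $\xi$. Set $W_0=0$.
2. In slot $t$, submit $x_t=\mathbb E_\xi\nabla W_{t-1}^*(\xi)$.
3. Observe $\theta_t$ and set $W_t(u)=\min_{v\in\mathcal X}\{W_{t-1}(v)+f(v,\theta_t)+\Lambda\|u-v\|\}$.

We use two tunings, each with one parameter $\lambda\ge16G$.

- **(U)** The tilt is uniform on $B(s)$, with $s=2^{21}n^2\lambda$ and $\Lambda=2s$.
- **(N)** The tilt is $\mathcal N(0,s^2I)$, with $s=2^{14}b\tau\lambda$ and $\Lambda=s(\sqrt n+\tau)$. Here $\tau=\sqrt{2\ln(2T)}$ and $b=\lceil\log_2(3T)\rceil$.

Evaluating $\nabla W^*_{t-1}(\xi)$ is a convex program in $nt$ variables. Replacing $\mathbb E_\xi$ by an average of $T^2$ draws adds at most $GR$ to the expected total cost, because $W_t$ does not depend on the submitted points. Hence polynomially many convex programs suffice.

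As in [1], the regret and the drift are
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mathbb EF_t(x_t)-F_t(x_t^*)\big),\qquad \Delta(T)=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$
Let $\mathrm{Sto}_{\mathcal X}(T,\Delta)$ be the minimax regret over all sequences of distributions that admit optimal points with $\Delta(T)\le\Delta$.

For comparison with OCO, let $\mathrm{Adv}_{\mathcal X}(T,\Delta)$ be the minimax value of $\sum_t[f(x_t,\theta_t)-f(u_t,\theta_t)]$. Here the $\theta_t$ are arbitrary, and the comparators $u_t\in\mathcal X$ satisfy $\sum_{t\ge2}\|u_t-u_{t-1}\|\le\Delta$. Without a subscript, $\mathrm{Sto}$ and $\mathrm{Adv}$ denote the suprema over admissible sets.

### C. Performance Analysis

*Definition 1:* For distinct $x,y\in\mathcal D$, put
$$d(\theta)=f(x,\theta)-f(y,\theta),\qquad J(\theta)=f(x,\theta)+f(y,\theta)-2f\big(\tfrac{x+y}2,\theta\big)\ge0 .$$
The *tracking modulus* of $f$ is
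$$\rho(\lambda)=\max\Big\{0,\ \sup\ \mathbb E_P\Big[\frac{d^2}{\lambda\|x-y\|}-J\Big]\Big\},\tag{1}$$
where the supremum is over such $x,y$ and all finitely supported $P$ with $\mathbb E_Pd=0$. Further,
$$\Phi(T,\Delta)=\inf_{\lambda\ge G}\{T\rho(\lambda)+\lambda\Delta\}.\tag{2}$$

In (1), the two endpoints are equally good under $P$. The first term measures the noise in comparing them, per unit length, and the second is the curvature between them. The modulus is nonincreasing, and $\rho(\lambda)\le2G^2R/\lambda$.

We need four lemmas. The first relates $\rho$ to segments on which the costs are nearly linear. Let $\dot f$ denote the right derivative along an oriented segment of $\mathcal D$. Let $P$ be finitely supported, and let $Z(\theta)$ satisfy $|Z|\le G$, $\mathbb EZ=0$ and $\mathbb EZ^2=\sigma^2>0$. Call the segment *$\varepsilon$-flat* for $(P,Z)$ if $\mathbb E|\dot f(x,\theta)-Z|\le\varepsilon$ at each of its interior points.

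*Lemma 1:*

(a) If $\rho(\lambda)>0$, there are $(P,Z)$ and an $\varepsilon$-flat segment of length $r$ with $\varepsilon=4\sigma^2/\lambda$ and $r\varepsilon\ge\rho(\lambda)$.

(b) If a segment of length $r$ is $\varepsilon$-flat and $\varepsilon\le\sigma^2/(4G)$, then for all $\mu>0$ and integers $K\ge1$,
$$\rho(\mu)\ge\frac{r\sigma^2}{4K\mu}-\frac{2r\varepsilon}{K^2}.$$

(c) If $16G\le\lambda\le\mu$, then $\lambda^2\rho(\lambda)\le2^{12}\mu^2\rho(\mu)$.

*Proof:* (a) Choose $x,y,P$ that achieve at least $\rho(\lambda)/2$ in (1). Write $\|x-y\|=2r$ and $Z=d/(2r)$. Then $2r\sigma^2/\lambda$ is at least $\rho(\lambda)/2$ and at least $\mathbb EJ$.

Orient the segment from $y$ to $x$. The difference between $f_\theta$ and its chord is convex, vanishes at the endpoints, and equals $-J/2$ at the midpoint. It therefore takes values in $[-J,0]$. On the middle half of the segment, its slope $\dot f-Z$ is thus at most $2J/r$ in absolute value. This middle half has the required properties.

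(b) Cut the segment into $K$ equal pieces. On each piece, $J$ is at most $r/(2K)$ times the increase of $\dot f$ inside that piece. The expected total increase is at most $2\varepsilon$, so some piece has $\mathbb EJ\le r\varepsilon/K^2$.

Let $\tilde Z(\theta)$ be the average slope on this piece. Then $\mathbb E|\tilde Z-Z|\le\varepsilon$, so $\mathbb EZ\tilde Z\ge3\sigma^2/4$. By Cauchy–Schwarz, $\mathbb E\tilde Z^2\ge9\sigma^2/16$. Put $\alpha=\mathbb E\tilde Z/\mathbb EZ\tilde Z$, so that $|\alpha|\le1/(3G)$.

The distribution $(1-\alpha Z)P$ has density in $[2/3,4/3]$ relative to $P$, and it gives $\tilde Z$ mean zero. Using it in (1) with $d=r\tilde Z/K$ gives
$$\rho(\mu)\ge\frac{3r\sigma^2}{8K\mu}-\frac{4r\varepsilon}{3K^2}.$$

(c) We may assume $\rho(\lambda)>0$. Apply (b) to the segment from (a), with $K=\lceil64\mu/\lambda\rceil\le65\mu/\lambda$. This yields $\rho(\mu)\ge2r\varepsilon/K^2\ge2\rho(\lambda)/K^2$. ∎

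For the next three lemmas, fix any distribution $P$. Let $F$ be its expected cost, $x^*$ a minimizer over $\mathcal X$, and $\mathcal E(x)=F(x)-F(x^*)$.

Every subgradient of $F$ is the mean of a measurable selection of subgradients of $f_\theta$ [21]. Hence there is $g(\theta)\in\partial f_\theta(x^*)$ with $(\mathbb Eg)^\top(x-x^*)\ge0$ on $\mathcal X$. Put $\zeta=g-\mathbb Eg$, and define $h_\theta$ by
$$f_\theta(x)=f_\theta(x^*)+\zeta^\top(x-x^*)+h_\theta(x).\tag{3}$$
Then $\mathbb E\zeta=0$, $\|\zeta\|\le2G$ and $\mathbb E\|\zeta\|^2\le G^2$. The function $h_\theta$ is convex and $3G$-Lipschitz. On $\mathcal X$ it satisfies $0\le h_\theta\le6GR$ and $\mathbb Eh_\theta=\mathcal E$.

The second lemma passes from segments to ellipsoids.

*Lemma 2:* Let $\lambda\ge G$, $\nu\ge0$ and $Y\subset\mathcal X$, and let $A$ be symmetric positive semidefinite. Suppose that:

- for every $\|z\|\le1$, some $y,y'\in Y$ satisfy $\|y-y'-Az\|\le\nu$;
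- the eigenvalues of $A$ above $\nu$ are covered by $b\ge1$ intervals $[m,2m]$ with $m\ge\nu$ and $m>0$;
- $h_\theta\le H(\theta)$ on $Y$.

Then
$$\mathbb E\,\zeta^\top A\zeta\le2^{10}b\lambda\big(\mathbb EH+\rho(\lambda)+3G\nu\big).\tag{4}$$

*Proof:* Eigenvalues at most $\nu$ contribute at most $G^2\nu$. Assign each of the others to one interval. Fix an interval $[m,2m]$, and let $\eta$ be the projection of $\zeta$ onto the span of its eigenvectors. Put
$$M=H+2G\nu+\rho(\lambda),\qquad Q=128\lambda M/m .$$
It suffices to prove $\mathbb E\|\eta\|^2\le4\mathbb EQ$.

Let tildes denote values at a second parameter $\tilde\theta$. Suppose that $\|\eta\|^2>Q$ and that $\tilde\eta\ne0$ makes an angle of at least $\pi/3$ with $\eta$. We claim that
$$\|\eta\|\,\|\tilde\eta\|\le\tilde Q.\tag{5}$$

Assume the contrary. Since $\|\eta\|\le2\lambda$, we have $m\|\eta\|>64M$ and $m\|\tilde\eta\|>64\tilde M$. Let $v$ be the unit vector along $\eta/\|\eta\|-\tilde\eta/\|\tilde\eta\|$. Then $\eta^\top v\ge\|\eta\|/2$ and $\tilde\eta^\top v\le-\|\tilde\eta\|/2$.

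We have $mv=Az$ for some $\|z\|\le1$. Choose the corresponding $y,y'$, so that $\|y-y'\|\le2m$. For this pair, (3) gives
$$|d-m\eta^\top v|\le M,\qquad J+\rho(\lambda)\le2M,$$
and likewise at $\tilde\theta$. Therefore
$$a:=d(\theta)\ge m\|\eta\|/4,\qquad \tilde a:=-d(\tilde\theta)\ge m\|\tilde\eta\|/4 .$$
Give $\theta$ and $\tilde\theta$ probabilities proportional to $\tilde a$ and $a$. Then $d$ has mean zero and second moment $a\tilde a$. By (1),
$$\frac{a\tilde a}{2m\lambda}\le\frac{2\tilde aM+2a\tilde M}{a+\tilde a}\le2\Big(\frac{\tilde a}{a}M+\tilde M\Big).$$
It follows that
$$1\le4m\lambda\Big(\frac M{a^2}+\frac{\tilde M}{a\tilde a}\Big)\le\frac12\Big(\frac Q{\|\eta\|^2}+\frac{\tilde Q}{\|\eta\|\|\tilde\eta\|}\Big)<1.$$
This contradiction proves (5).

Now draw $\tilde\theta$ from $P$. Let $S=\mathbb E\|\tilde\eta\|$, which we may assume positive. Let $S_1$ be the part of this expectation that comes from angles of at least $\pi/3$ with $\eta$. Since $\tilde\eta$ has mean zero in the direction of $\eta$, we have $0\ge(S-S_1)/2-S_1$, so $S_1\ge S/3$.

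Integrating (5) gives $\|\eta\|\le3\mathbb EQ/S$ whenever $\|\eta\|^2>Q$. Thus $\|\eta\|^2\le Q+3\|\eta\|\,\mathbb EQ/S$ for every $\theta$. Taking expectations finishes the proof. ∎

The third lemma shows that $h_\theta$ lowers $W^*$. For continuous $W$ on $\mathcal X$, write
$$V=W^*,\qquad D_\theta=V-(W+2h_\theta)^*,$$
and note that $0\le D_\theta\le12GR$.

*Lemma 3:* Let $q$ be a probability density and $y=\int q\,\nabla V\in\mathcal X$. For each $\theta$ there is $\gamma\in B(6G)$ such that
$$2h_\theta(y)\le\int D_\theta(\xi)\,q(\xi-\gamma)\,d\xi.$$

*Proof:* Let $u\mapsto\alpha+\gamma^\top u$ be an affine minorant of $2h_\theta$ that is exact at $y$. Then $(W+2h_\theta)^*(\xi+\gamma)\le V(\xi)-\alpha$. By convexity of $V$,
$$D_\theta(\xi+\gamma)\ge\alpha+V(\xi+\gamma)-V(\xi)\ge\alpha+\gamma^\top\nabla V(\xi).$$
Integrate against $q$. ∎

*Lemma 4:* For either tuning, there is a probability density $p$ with mean zero and
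$$\int\|\xi\|\,p\le\Lambda,\qquad\int(\|\xi\|-\Lambda)_+\,p\le\frac{\Lambda}{2T},$$
with the following property. Let $\Psi(W)=\int p\,W^*$ and $x_W=\mathbb E_\xi\nabla W^*(\xi)$. For every $W$ and $P$,
$$\mathbb E\Psi(W+f_\theta)-\Psi(W)\le-F(x^*)-\tfrac14\mathcal E(x_W)+\beta.\tag{6}$$
Here $\beta=2^9\rho(\lambda)+GRe^{-\lambda/(8G)}$ for (U), and $\beta=\rho(\lambda)+3GR/T$ for (N).

*Proof:* By (3), $W+f_\theta$ is the average of $W+2\zeta^\top(\cdot)$ and $W+2h_\theta$, plus a constant whose mean is $F(x^*)$. The map $W\mapsto W^*$ is convex. Hence
$$\mathbb E\Psi(W+f_\theta)-\Psi(W)\le-F(x^*)+\tfrac12\big(N(p)-D(p)\big),\tag{7}$$
where
$$N(p)=\mathbb E\int p(\xi)\,[V(\xi-2\zeta)-V(\xi)]\,d\xi,\qquad D(p)=\mathbb E\int p\,D_\theta.$$

We treat (U) here and (N) in Appendix A. The density is a mixture over nested balls, in which the term $N$ of each ball is offset by the term $D$ of the next.

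Let $L=\lceil\lambda/(16G)\rceil$ and $r_0=s+6G$. For $0\le j<L$, put
$$\lambda_j=\max\{2^{-j}\lambda,16G\},\qquad\delta_j=2^{18}n\lambda_j,\qquad r_{j+1}=r_j+\delta_j+10G.$$
Since $\sum_{j<L}\lambda_j\le4\lambda$, we have $r_L\le(1+1/n)s\le\Lambda$. Any two balls with radii in $[s,r_L]$ therefore have volume ratio below $3$. Let $p_j$ be the uniform density on $B(r_j)$, and let $p=\sum_{j=0}^Lw_jp_j$ with probabilities $w_j\propto8^{-j}$.

Fix $j<L$ and let $B'=B(r_j+4G+\delta_j)$. Let $\phi$ equal $1$ on $B(r_j+4G)$, vanish outside $B'$, and be linear in the radius in between. Define
$$A=-\frac{\delta_j}{|B'|}\int\nabla V\,\nabla\phi^\top .$$
If $V$ is smooth, then $A=(\delta_j/|B'|)\int\phi\nabla^2V$ is symmetric positive semidefinite. For $\|v\|\le4G$, Taylor's formula then gives
$$\int_{B(r_j)}\big[V(\xi+v)-V(\xi)-v^\top\nabla V(\xi)\big]\,d\xi\le\frac{|B'|}{2\delta_j}\,v^\top Av.$$
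This inequality and the properties of $A$ extend to all convex Lipschitz $V$ by mollification. Taking $v=-2\zeta$ yields
$$N(p_j)\le(6/\delta_j)\,\mathbb E\,\zeta^\top A\zeta.$$

For $\|z\|\le1$, the function $q_z=(1-\delta_jz^\top\nabla\phi)\mathbf 1_{B'}/|B'|$ is a probability density. The points $y_z=\int q_z\nabla V$ satisfy $y_z-y_0=Az$. Moreover, $q_z(\cdot-\gamma)\le6p_{j+1}$ for $\|\gamma\|\le6G$. Lemma 3 thus gives $h_\theta(y_z)\le3\int p_{j+1}D_\theta$.

Apply Lemma 2 with $\lambda_j$, $\nu=0$ and $b=n$. By the choice of $\delta_j$,
$$N(p_j)\le\tfrac18\big(D(p_{j+1})+\rho(\lambda_j)\big).$$
Also $N(p_L)\le2GR$, because $V$ is $R$-Lipschitz. Summing with the weights $w_j$,
$$N(p)-D(p)\le-w_0D(p_0)+\sum_{j<L}8^{-j-1}\rho(\lambda_j)+2GR\,8^{-L}.\tag{8}$$

Lemma 3, applied to the uniform density on $B(s)$, gives $2\mathcal E(x_W)\le3D(p_0)$. We have $w_0\ge7/8$, and Lemma 1(c) gives $\rho(\lambda_j)\le2^{12}4^j\rho(\lambda)$. Substituting in (8) and (7) proves (6). ∎

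We can now bound the regret.

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 1 with $\lambda\ge16G$ satisfies
$$\mathrm{Reg}(T)\le C\big[T\rho(\lambda)+n^2\lambda(R+\Delta(T))+GRTe^{-\lambda/(8G)}\big]\quad\text{with (U)},\tag{9}$$
$$\mathrm{Reg}(T)\le C\big[T\rho(\lambda)+\sqrt n\,\ln^2(2T)\,\lambda(R+\Delta(T))\big]\quad\text{with (N)}.\tag{10}$$

*Proof:* The update implies
$$W_t^*(\xi)\le(W_{t-1}+f_{\theta_t})^*(\xi)+2R(\|\xi\|-\Lambda)_+.$$
Hence $\Psi(W_t)\le\Psi(W_{t-1}+f_{\theta_t})+R\Lambda/T$. We also have $\Psi(W_0)\le R\Lambda$. For any $u_1,\dots,u_T\in\mathcal X$, we have $\Psi(W_T)\ge-W_T(u_T)$, since $p$ has mean zero. Bounding $W_T(u_T)$ by the penalized cost of the path $(u_t)$ gives
$$\sum_{t=1}^T\big[\Psi(W_{t-1}+f_{\theta_t})-\Psi(W_{t-1})\big]\ge-\sum_{t=1}^Tf(u_t,\theta_t)-\Lambda\Big(2R+\sum_{t=2}^T\|u_t-u_{t-1}\|\Big).\tag{11}$$
Set $u_t=x_t^*$, take expectations, and apply (6) conditionally on the past. This gives $\mathrm{Reg}(T)\le4T\beta+4\Lambda(2R+\Delta(T))$. ∎

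The main result shows that this bound cannot be improved for any cost.

*Theorem 2:* Under Assumptions 1 and 2, let $\mathcal V$ be either $\mathrm{Sto}(T,\Delta)$ or $\mathrm{Adv}(T,\Delta)$. For every $\Delta>0$,
$$\mathcal V\ge c\,\Phi(T,\Delta)-CG\Delta.\tag{12}$$
For $R\le\Delta\le RT$,
$$\mathcal V\le C\min\Big\{\Phi(T,n^2\Delta)+n^2G\Delta\ln\frac{RT}{\Delta},\ \ \Phi\big(T,\sqrt n\,\ln^2(2T)\,\Delta\big)\Big\}.\tag{13}$$
The lower bound holds on the intersection of $\mathcal D$ with a line, and hence on $\mathcal X=\mathcal D$ when $n=1$.

*Proof:* *Upper bound.* For $\mathrm{Sto}$, take any $\lambda\ge G$. Apply (9) with parameter $16\lambda+8G\ln(RT/\Delta)$, or (10) with parameter $16\lambda$.

For $\mathrm{Adv}$, (6) shows that every finitely supported $P$ satisfies
$$\min_{x\in\mathcal X}\mathbb E_P\big[f(x,\theta)+\Psi(W+f_\theta)\big]\le\Psi(W)+\beta.$$
The expectation is affine in $P$, and continuous and convex in $x$ on a compact convex set. The minimax theorem [22] therefore allows $\sup_P$ and $\min_x$ to be exchanged. So some $x\in\mathcal X$ satisfies
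$$f(x,\theta)+\Psi(W+f_\theta)-\Psi(W)\le\beta\quad\text{for all }\theta.$$
Submit this point for $W=W_{t-1}$. By (11), the adversarial regret is at most $T\beta+\Lambda(2R+\Delta)$. The same parameters give (13).

*Lower bound.* We first prove that, for every $\lambda\ge\lambda_*:=2^{13}G$,
$$\mathcal V\ge c\min\{T\rho(\lambda),\lambda\Delta\}.\tag{14}$$
Assume $\rho(\lambda)>0$, and take $(P,Z)$ and the segment $I$ from Lemma 1(a). Let $x_0$ be the midpoint of $I$, and let $\mathcal X$ be the intersection of $\mathcal D$ with the line through $I$. Define
$$P_\pm=(1\mp16Z/\lambda)P.$$
Both have density at least $1/2$ relative to $P$. Let $F_\pm$ be their expected costs, with minimizers $x_\pm$ over $\mathcal X$.

Inside $I$, flatness gives $|\mathbb E\dot f|\le\varepsilon$ and $|\mathbb EZ\dot f-\sigma^2|\le\sigma^2/4$. Since $16\sigma^2/\lambda=4\varepsilon$,
$$-6\varepsilon\le\dot F_+\le-2\varepsilon,\qquad2\varepsilon\le\dot F_-\le6\varepsilon .$$
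Thus $x_+$ lies to the right of the interior of $I$, and $x_-$ to its left. A point at or to the left of $x_0$ has excess cost at least $r\varepsilon$ under $P_+$. A point to the right of $x_0$ has excess cost at least $r\varepsilon$ under $P_-$.

Next we show that the exact minimizers are close to each other. For $x$ strictly between $x_0$ and $x_+$, we have $\dot F_+(x)\le0$. Since each $\dot f(\cdot,\theta)$ is nondecreasing,
$$\mathbb E_P|\dot f(x,\theta)-\dot f(x_0,\theta)|\le2\big(\dot F_+(x)-\dot F_+(x_0)\big)\le12\varepsilon.$$
So $[x_0,x_+]$ is $13\varepsilon$-flat, and likewise $[x_-,x_0]$. Note that $13\varepsilon\le\sigma^2/(4G)$. Lemma 1(b) with $K=1$ and $\mu=\lambda/512$, followed by Lemma 1(c), gives
$$6\varepsilon\|x_\pm-x_0\|\le\rho(\lambda/512)\le2^{30}\rho(\lambda)\le2^{30}r\varepsilon.$$
Hence $l:=\|x_+-x_-\|\le2^{29}r$.

The two distributions are hard to distinguish, since
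$$\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le8(16/\lambda)^2\sigma^2=512\,\varepsilon/\lambda.$$
Use $K=1+\lfloor\Delta/l\rfloor$ blocks of $m=\lceil\lambda/(1024\varepsilon)\rceil$ slots, truncated at time $T$. In each block, choose $P_+$ or $P_-$ by an independent fair coin. Keep the last distribution for any remaining slots. The drift is at most $\Delta$.

Before any slot in a block, at most $m-1$ samples from that block have been seen. By Pinsker's inequality, their two possible laws are within total variation distance $1/2$. Any algorithm is therefore on the wrong side of $x_0$ with probability at least $1/4$. Its expected regret is at least
$$\tfrac14r\varepsilon\min\{T,Km\}\ge\tfrac14\min\{T\rho(\lambda),\,2^{-39}\lambda\Delta\}.$$
This proves (14) for $\mathrm{Sto}$. Taking $u_t=x_t^*$ and averaging over the samples proves it for $\mathrm{Adv}$.

Finally, if $T\rho(\lambda_*)\le\lambda_*\Delta$, then $\Phi\le2\lambda_*\Delta$ and (12) is trivial. Otherwise, take the largest $\lambda=2^k\lambda_*$ with $T\rho(\lambda)>\lambda\Delta$. Evaluating (2) at $2\lambda$ gives $\Phi\le4\lambda\Delta$, so (14) implies (12). ∎

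The tunings above use $\Delta$ and $\rho$. Neither needs to be known.

*Corollary 1:* There is an algorithm, given only $f,\mathcal X,G,R,T$, that satisfies (9) and (10) for all $\lambda\ge16G$ simultaneously, with $R+\Delta(T)$ replaced by $R\ln\ln(8T)+\Delta(T)$.

*Proof:* For $x\in\mathcal X$ with $v=x-x^*\neq0$, apply Lemma 2 with $A=vv^\top/\|v\|$, $Y=[x^*,x]$, $H=h_\theta(x)$, $\nu=0$ and $b=1$. Together with (3) and $h_\theta^2\le6GRh_\theta$, this gives
$$\mathbb E\big(f_\theta(x)-f_\theta(x^*)\big)^2\le2^{13}\lambda R\big(\mathcal E(x)+\rho(\lambda)\big).\tag{15}$$

Run both tunings with the parameters $2^{i+4}G$, for $0\le i\le\lceil\log_2T\rceil$. Index these $K$ copies by $k$, with parameters $\lambda^{(k)}$, outputs $x_t^k$ and regrets $\mathrm{Reg}_k$. We combine them by the multi-rate Prod rule of [23].

Let $\eta_k=2^{-15}/(\lambda^{(k)}R)$, and start with weights $\pi_k=1/K$. Submit the average of the $x_t^k$ weighted in proportion to $\eta_k\pi_k$. Then multiply $\pi_k$ by $1+\eta_ka_{k,t}$, where $a_{k,t}=f(x_t,\theta_t)-f(x_t^k,\theta_t)$.

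By convexity, $\sum_k\pi_k$ never increases. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum_ta_{k,t}\le\frac{\ln K}{\eta_k}+\eta_k\sum_ta_{k,t}^2.$$
Taking expectations and applying (15) at $x_t$ and $x_t^k$ yields
$$\mathrm{Reg}(T)\le3\,\mathrm{Reg}_k+2T\rho(\lambda^{(k)})+2^{16}\lambda^{(k)}R\ln K.$$
Round $\lambda$ up to the grid. If $\lambda$ exceeds the grid, use the largest grid value, at which the first and third terms of (9) are at most $GR$. ∎

Theorem 2 concerns the least favorable admissible set. For a prescribed set $\mathcal X$, define
$$\rho_{\mathcal X}(\lambda)=\max\Big\{0,\ \sup\Big[\frac{\mathrm{Var}_P\,d}{\lambda\|x-y\|}-\mathcal E(x)-\mathcal E(y)\Big]\Big\}.$$
The supremum is over finitely supported $P$ and distinct $x,y\in\mathcal X$, and $\mathcal E$ is the excess cost of $P$ on $\mathcal X$. Let $\Phi_{\mathcal X}$ be (2) with $\rho_{\mathcal X}$ in place of $\rho$.

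*Theorem 3:* Under Assumptions 1 and 2, for every $\mathcal X$ and $\Delta\ge4R$,
$$c\,\Phi_{\mathcal X}(T,\Delta)-CG\Delta\le\mathrm{Adv}_{\mathcal X}(T,\Delta)\le C\,\Phi_{\mathcal X}\big(T,n^2\ln(2T)\Delta\big).$$

The proof is in Appendix B.

## III. Consequences for Particular Costs

In this section the cost and its domain are fixed, and $R\le\Delta\le RT$. The symbol $\asymp$ hides positive factors that do not depend on $T$ or $\Delta$.

Call $f$ *trivial* if, on every admissible set, the functions $f_\theta$ have a common minimizer. In that case $\mathrm{Sto}=0$.

*Corollary 2:* Every nontrivial cost satisfies
$$\mathrm{Sto}(T,\Delta)\asymp\mathrm{Adv}(T,\Delta)\asymp\Phi(T,\Delta).$$
Moreover, for some $c_f>0$,
$$c_f\,T^{1/3}\Delta^{2/3}\le\Phi(T,\Delta)\le3G\sqrt{RT\Delta}.\tag{16}$$

*Proof:* Suppose that on every segment, every two sample costs share a minimizer. By Helly's theorem on the line, all sample costs then share one on each segment.

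Now let $x$ minimize finitely many sample costs on $\mathcal X$, and let $y$ minimize one more. A common minimizer on $[x,y]$ minimizes all of these on $\mathcal X$. By induction and compactness, $f$ is trivial.

A nontrivial $f$ therefore has two sample costs with disjoint sets of minimizers on some segment. Between these sets lies a segment of length $r>0$ on which their slopes have opposite signs and magnitudes at least some $a>0$.

Cut this segment into $K$ equal pieces. As in Lemma 1(b), on one piece the two values of $J$ sum to at most $2Gr/K^2$. The two-point distribution with $\mathbb Ed=0$ gives
$$\rho(\lambda)\ge\frac{a^2r}{K\lambda}-\frac{2Gr}{K^2}.$$
With $K=\lceil4G\lambda/a^2\rceil$, we obtain $\inf_{\lambda\ge G}\lambda^2\rho(\lambda)>0$. This proves the left side of (16). The right side follows by taking $\lambda=G\sqrt{RT/\Delta}$ in (2).

By (16), the term $G\Delta\ln(RT/\Delta)$ in (13) is $\mathcal O(\Phi)$. The term $G\Delta$ in (12) is negligible once $\Delta/T$ is below a constant that depends on $f$. For larger $\Delta/T$, monotonicity in $\Delta$ gives a lower bound of order $T$. ∎

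The upper end of (16) is the rate of [1]. It is attained only in the following situation.

*Corollary 3:* Let $\Theta$ be a compact metric space and let $f$ be jointly continuous. If two sample costs are affine on a common segment, with nonzero slopes of opposite signs, then $\mathrm{Sto}\asymp\sqrt{T\Delta}$. Otherwise, $\mathrm{Sto}=o(\sqrt{T\Delta})$ as $\Delta/T\to0$.

*Proof:* In the first case, (1) with $J=0$ gives $\rho(\lambda)\asymp1/\lambda$.

Conversely, suppose that $\lambda\rho(\lambda)$ stays above a positive constant along a sequence $\lambda\to\infty$. The near-maximizers in (1) then have $\|x-y\|$ and $\mathbb Ed^2$ bounded away from zero, while $\mathbb EJ\to0$. By weak compactness, there is a limit $(x,y,P)$ with $\mathbb EJ=0$, $\mathbb Ed=0$ and $\mathbb Ed^2>0$. Almost all sample costs are then affine on $[x,y]$, and both signs of slope occur.

So in the second case $\lambda\rho(\lambda)\to0$. Taking $\lambda=\alpha\sqrt{T/\Delta}$ in (2), with $\alpha>0$ arbitrarily small, proves the claim. ∎

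**Intermediate exponents.** Let $f(x,\theta)=\|x\|^k/k-\theta^\top x$, with $x,\theta\in B(1)$ and real $k\ge2$. Write $r=\|x-y\|$. Clarkson's inequality gives $J\ge(2/k)(r/2)^k$, and we have $d^2\le4r^2$. The choice $y=-x$ and $\theta=\pm x/\|x\|$ gives equality in the first bound and $d^2=r^2$. Hence $\rho(\lambda)\asymp\lambda^{-k/(k-1)}$ for $\lambda\ge G$, and
$$\mathrm{Sto}(T,\Delta)\asymp T^{\frac{k-1}{2k-1}}\,\Delta^{\frac{k}{2k-1}}.$$
These exponents of $T$ fill the interval $[1/3,1/2)$.

**Exp-concave costs.** Suppose that each $e^{-\alpha f_\theta}$ is concave on $\mathcal D$, with $0<\alpha\le1/(GR)$. Then
$$J\ge\frac2\alpha\ln\cosh\frac{\alpha d}2\ge\frac{\alpha d^2}8.$$
Since $d^2/\|x-y\|\le G|d|$, we get $\rho(\lambda)\le2G^2/(\alpha\lambda^2)$.

The first bound in (13) is therefore $\mathcal O(T^{1/3}\Delta^{2/3})$ in fixed dimension, on every convex domain and without logarithms. The second is $n^{1/3}T^{1/3}\Delta^{2/3}+\sqrt n\,\Delta$ up to logarithms. Its leading term matches the OCO lower bound of [13], which holds for fixed $\alpha,G,R$, constant $\Delta$ and $T\gtrsim n^2$. So the factor $\sqrt n$ in (13) cannot be replaced by a smaller power of $n$.

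**Example cont'd.** Restricting the regressors to one axis embeds the scalar filtering problem in the $n$-dimensional one. The lower bounds for $n=1$ therefore hold on the whole ball $\mathcal X=B(R)$.

For every $k>1$, the criterion $\ell(z)=|z|^k$ is exp-concave on bounded intervals, so its minimax regret is $\asymp T^{1/3}\Delta^{2/3}$. By Corollary 3, the sign-error criterion has minimax regret $\asymp\sqrt{T\Delta}$, as does Huber's criterion with threshold below $R$. These statements allow the regressor and noise distributions to change arbitrarily from slot to slot.

## IV. Conclusion

The minimax regret under a drift constraint has been determined for every convex Lipschitz cost. It is governed by a one-dimensional modulus, has the same order for stochastic and adversarial samples, and lies between $T^{1/3}\Delta^{2/3}$ and $\sqrt{T\Delta}$ unless it vanishes. A single algorithm attains the stochastic rate for all costs.

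Three cases are not settled here: drift much smaller than $R$, unbounded gradients, and the stochastic value on an arbitrary prescribed set in dimension two or more. For prescribed sets, Theorem 3 characterizes the adversarial value only.

## Appendix A: Proof of Lemma 4 for the Gaussian Tuning

Let $p$ be the density of $\mathcal N(0,s^2I)$. Note that $\tau\ge1$, $e^{-\tau^2/2}=1/(2T)$ and $s\ge12G\tau$. We have $\mathbb E\|\xi\|\le s\sqrt n$, and Gaussian concentration gives
$$\mathbb E(\|\xi\|-\Lambda)_+\le s\int_\tau^\infty e^{-a^2/2}\,da\le\frac s{2T}.$$

Let $\bar V(v)=\mathbb EV(\xi+v)$ and $A=(s/\tau)\nabla^2\bar V(0)$. This matrix is symmetric positive semidefinite. Integration by parts gives $Az=\mathbb E[\nabla V(\xi)\,\xi^\top z]/(s\tau)$.

For $\|z\|\le1$, define
$$q_z(\xi)=p(\xi)\Big(1+\mathrm{clip}\frac{\xi^\top z}{s\tau}\Big),$$
where clip truncates to $[-1,1]$. This is a probability density bounded by $2p$. The points $y_z=\int q_z\nabla V$ satisfy
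$$\|y_z-y_0-Az\|\le R\,\mathbb E\Big(\frac{|\xi^\top z|}{s\tau}-1\Big)_+\le\nu:=\frac RT.$$
In particular, the eigenvalues of $A$ are at most $3R$. Those above $\nu$ are therefore covered by $b$ intervals $[2^i\nu,2^{i+1}\nu]$.

For $\|\gamma\|\le6G$, direct calculation gives
$$p(\xi-\gamma)\le e^{5/8}p(\xi)\le2p(\xi)\quad\text{whenever }\gamma^\top(\xi-\gamma)\le s\tau\|\gamma\|.\tag{17}$$
The excluded set has probability at most $1/(2T)$ under the shifted density. Thus
$$\int D_\theta(\xi)\,p(\xi-\gamma)\,d\xi\le H(\theta):=2\int p\,D_\theta+\frac{6GR}T.$$
Lemma 3 now gives $h_\theta(y_z)\le H(\theta)$ and $\mathcal E(x_W)\le D(p)+3GR/T$.

It remains to bound $N(p)$. Fix a unit vector $v$, and average $V$ over the Gaussian coordinates orthogonal to $v$. The result is a convex $R$-Lipschitz function $U$ of one variable, so the measure $U''$ has mass at most $2R$. If $\varphi$ is the density of $\mathcal N(0,s^2)$, then
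$$v^\top\nabla^2\bar V(av)\,v=\int\varphi(z-a)\,U''(dz).$$
For $0\le a\le4G$, the scalar form of (17) gives $\varphi(z-a)\le2\varphi(z)+1/(2sT)$ for all $z$. Hence
$$v^\top\nabla^2\bar V(av)\,v\le\frac{2\tau}s\,v^\top Av+\frac R{sT}.$$
Taylor's formula and Lemma 2 yield
$$N(p)\le\frac{4\tau}s\,\mathbb E\,\zeta^\top A\zeta+\frac{GR}T\le\frac12D(p)+\frac14\rho(\lambda)+\frac{13GR}{4T}.$$
Substituting in (7) proves (6). ∎

## Appendix B: Proof of Theorem 3

*Upper bound.* Let $P$ be finitely supported, and consider the setting of Lemma 2 with $\nu=0$. For a unit eigenvector $v$ of $A$ with eigenvalue $m>0$, choose $y,y'\in Y$ with $y-y'=mv$.

By (3), $m\zeta^\top v=d-\psi$, where $\psi=h_\theta(y)-h_\theta(y')$ satisfies $\psi^2\le3GmH$. The left side has mean zero, so
$$m^2\,\mathbb E(\zeta^\top v)^2\le2\,\mathrm{Var}\,d+2\,\mathbb E\psi^2\le10\lambda m\big(\mathbb EH+\rho_{\mathcal X}(\lambda)\big).$$
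Dividing by $m$ and summing over an eigenbasis proves (4) with $\rho_{\mathcal X}$ and $b=n$.

Repeat the derivation of (8) with $L=\lceil\log_8(2T)\rceil$, all $\lambda_j=\lambda$, $s=2^{21}n^2L\lambda$ and $\Lambda=2s$. Lemma 1(c) is no longer needed, and (6) holds with $\beta=\rho_{\mathcal X}(\lambda)+GR/T$. The minimax argument in the proof of Theorem 2 gives the upper bound.

*Lower bound.* Let $\lambda\ge16G$ with $\rho_{\mathcal X}(\lambda)>0$. Choose $P,x,y$ that achieve at least half of $\rho_{\mathcal X}(\lambda)$. Put
$$r=\|x-y\|,\qquad\sigma^2=\mathrm{Var}\,d,\qquad a=\frac{\sigma^2}{\lambda r}.$$
Then $a\ge\rho_{\mathcal X}(\lambda)/2$ and $a\ge\mathcal E(x)+\mathcal E(y)\ge|\mathbb Ed|$. Draw all samples independently from $P$. Every algorithm then has expected cost at least $F(x^*)$ per slot.

Consider a block of $k\le m:=\lceil\lambda r/(96a)\rceil$ slots, and let $S$ be the sum of $d-\mathbb Ed$ over it. We have
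$$\mathbb ES^2=k\sigma^2,\qquad\mathbb ES^4\le k\sigma^2(3k\sigma^2+4G^2r^2)\le k\sigma^2\lambda^2r^2/16.$$
Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge4ka$. Against the better of $x$ and $y$ in hindsight, the expected regret on the block is therefore at least
$$\tfrac12\big(\mathbb E|S|-ka\big)-\tfrac12ka\ge ka.$$

Use $1+\lfloor\Delta/(2r)\rfloor$ blocks of length $m$, truncated at time $T$, and use the comparator $x^*$ afterwards. The path length is at most $\Delta/2+2R\le\Delta$. The expected regret is at least $\min\{T\rho_{\mathcal X}(\lambda)/2,\ \lambda\Delta/192\}$. The last paragraph of the proof of Theorem 2 completes the argument. ∎
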